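# Sharp Pricing-Error Bounds for the Spatial CAPM in Incomplete Markets with Randomly Listed Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial capital asset pricing model (SCAPM) of Gao, Tu and Tsay prices each asset by the tangency portfolio of all the other assets. It is exact when every asset can be replicated by the others. This paper determines how much of that result survives with neither replication nor a factor structure. Moments are known and variances are at most one. The error of a market is the largest sum of squared pricing errors over all risk premia with maximal Sharpe ratio at most one. When $N$ assets are drawn independently from an arbitrary population, the worst-case expected error has exact order $\log^2N$. We also find the exact order under any given bound on the strength of common factors. When each asset of an arbitrary $N$-asset market is instead delisted independently with probability $\delta\in[1/N,1/2]$, the worst-case order is $\log N\,\log(2\delta N)/\{\delta\log(1/\delta)\}$. The lower bounds come from explicit markets. The upper bounds come from enlarging the market by a determinantal sample of auxiliary assets.

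## 1 Introduction

Arbitrage pricing theory (APT) is valued for asking little of prices. In Ross (1976), Huberman (1982), and Chamberlain and Rothschild (1983), any vector of risk premia with a bounded Sharpe ratio has a bounded sum of squared pricing errors. The cost is an assumption on covariances: the pricing equation must contain every pervasive factor. If one is omitted, the sum can grow in proportion to the number of assets $N$.

Spatial pricing models, such as that of Kou, Peng and Zhong (2018), also let the premium of an asset depend on the premia of its peers. Gao, Tu and Tsay (2025), henceforth GTT, give this idea a mean-variance foundation. The peer portfolio of an asset is the tangency portfolio of the remaining assets, and the regression slope on that portfolio is the asset's *spatial rho*. Their Theorem 1 shows that the resulting SCAPM is exact in a complete market, where every return is a linear combination of the others. GTT note that completeness is hard to achieve in practice. It fails whenever the covariance matrix is nonsingular.

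In this paper, we ask how far their theorem extends to incomplete markets. As in the APT, we want a bound that holds simultaneously for all premia with Sharpe ratio at most $S$. Let $S^2\Delta$ be the best such bound on the sum of squared SCAPM errors. A simple example has $\Delta$ of order $N$, so a large market is not enough. We show that randomness in *which assets are listed* is enough, and we determine the resulting error up to universal constants. Random sampling of assets has been used in factor pricing by Al-Najjar (1998) and Gagliardini, Ossola and Scaillet (2016).

The closest earlier results come from regression theory, because SCAPM errors are the leave-one-out errors of minimum-norm interpolation. The link between tangency portfolios and regressions of each asset on the others appears in Stevens (1998). The number $\Delta$ is the largest eigenvalue of the anti-image covariance matrix of Guttman (1953). Liang and Recht (2023) bound sequential interpolation errors, which corresponds to pricing each asset by its predecessors only. Theorem 2.1 of Vaškevičius and Zhivotovskiy (2023) implies that the expected sum of squared SCAPM errors is $O(S^2\log N)$ for independently drawn assets, provided the discount factor is fixed *before* the draw. That deduction treats each asset as a fresh test point. It is unavailable when prices depend on the set of listed assets, as they do in equilibrium. We know of no earlier distribution-free bound of order $o(N)$ for $\Delta$ itself.

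The paper makes three contributions. First, for independently drawn assets, the worst-case order of $E\Delta$ is $\log^2N$. The SCAPM therefore holds with vanishing average error in every such population, but the $O(\log N)$ bound for a fixed discount factor cannot be made uniform. Second, for an arbitrary market, we find the exact order of the worst-case error after random delisting. The average error vanishes uniformly over markets exactly when the expected number of delisted assets diverges. Third, we give a way to control $N$ dependent leave-one-out residuals in operator norm, with no condition on the smallest eigenvalue of the covariance matrix.

The proofs use several known ideas. Adding random points to a configuration is the sprinkling method of random graph theory. Our added points follow a determinantal law (Macchi, 1975). Dereziński, Warmuth and Hsu (2019) add volume-sampled points to an independent sample for a different purpose, removing the bias of least squares. We use the matrix Laplace transform of Tropp (2012), with the dimension-free device of Hsu, Kakade and Zhang (2012) and Minsker (2017). The lower bounds build on the coupon collector problem, as does Proposition 2.3 of Vaškevičius and Zhivotovskiy (2023).

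Section 2 derives the pricing errors. Section 3 describes the two constructions behind our bounds. Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

**Notation:** The transpose of $A$ is $A'$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $A\preceq B$ if $B-A$ is positive semidefinite. The letter $C$ denotes a universal constant that may change between lines, and $a\asymp b$ means $a/C\le b\le Ca$. Logarithms are natural. A *list* is a finite sequence of vectors, possibly with repetitions. For a list $X$, $Q_X$ is the projection onto the orthogonal complement of its span, and $X_{-j}$ is the list without its $j$th entry. Concatenation is written $X\cup Y$.

## 2 Spatial CAPM and Spatial APT in Incomplete Markets

### 2.1 Pricing Errors

Let the excess returns $r=(r_1,\dots,r_N)'$ have mean $\mu$ and covariance matrix $\Sigma$, which may be singular. Write $\Sigma_{jk}=x_j'x_k$ for *risk vectors* $x_j\in\mathbb R^p$, and put $X=(x_1,\dots,x_N)$. The maximal Sharpe ratio is at most $S$ if
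$$|\theta'\mu|\le S(\theta'\Sigma\theta)^{1/2}\quad\text{for all }\theta. \tag{1}$$
By the Riesz representation theorem, (1) holds exactly when $\mu_j=m'x_j$ for some $m$ with $\|m\|\le S$. The vector $m$ represents the discount factor, as in Hansen and Jagannathan (1991).

Let $w_j$ be a tangency portfolio of the assets other than $j$. The spatial rho and the SCAPM pricing error are
$$\rho_j=\frac{\operatorname{Cov}(r_j,w_j'r)}{\operatorname{Var}(w_j'r)},\qquad \alpha_j=\mu_j-\rho_jw_j'\mu .$$
Put $P_j=I-Q_{X_{-j}}$. The portfolio $w_j$ has risk vector $cP_jm$ for some $c\ne0$, and hence premium $c\|P_jm\|^2$. It follows that $\rho_jw_j'\mu=x_j'P_jm$, however $w_j$ is normalized. If $P_jm=0$, all the other premia vanish and we read this product as zero. Thus
$$\alpha_j=m'\varepsilon_j,\qquad \varepsilon_j=Q_{X_{-j}}x_j .$$
Here $\varepsilon_j$ is the risk in asset $j$ that its peers cannot hedge. Write $d_j=\|\varepsilon_j\|^2$, and define
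$$G(X)=\sum_j\varepsilon_j\varepsilon_j',\qquad \Delta(X)=\|G(X)\| ,$$
with $\Delta=0$ for the empty list. Then
$$\max_{\mu\text{ satisfying (1)}}\ \sum_j\alpha_j^2=S^2\Delta(X). \tag{2}$$
In a complete market every $\varepsilon_j$ is zero, and (2) reduces to Theorem 1 of GTT.

### 2.2 Adding Observable Factors

Suppose that factor portfolios with excess returns $f$ and premia $\mu_f$ are also traded, and that the Sharpe ratio bound covers them. Let $\beta_j$ be the regression coefficient of $r_j$ on $f$. Applying Section 2.1 to the hedged returns $r_j-\beta_j'f$ gives
$$\mu_j=\rho_jw_j'\mu+b_j'\mu_f+\alpha_j,\qquad b_j=\beta_j-\rho_j\sum_kw_{jk}\beta_k .$$
This is the spatial APT relation of GTT (their equation (5)), with mean-variance weights and an error term. All our results apply to it when $x_j$ is the risk vector of the hedged return.

## 3 General Model and Methodology

### 3.1 Setup

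We let the list $X$ be random. Premia are set after $X$ is realized and are restricted only by (1), so the object of study is the random variable $\Delta(X)$.

It is convenient to randomize the number of assets too. For a finite measure $\nu$ with mass $|\nu|$, a *Poisson sample with intensity $\nu$* has a Poisson$(|\nu|)$ number of independent entries with law $\nu/|\nu|$.

We will also split a market into two parts. If $X=X_1\cup X_2$, partialling out gives $G(X)=G(Q_{X_2}X_1)+G(Q_{X_1}X_2)$, where the projections act on each entry. Hence
$$\Delta(X)\le\Delta(Q_{X_2}X_1)+\Delta(Q_{X_1}X_2). \tag{3}$$

### 3.2 Sectors with Aligned Hedging Errors

A *sector of size $k$* consists of $k$ risk vectors, called *types*, with Gram matrix
$$\Sigma_k=I-\frac{\mathbf 1\mathbf 1'}{k+1},\qquad \Sigma_k^{-1}=I+\mathbf 1\mathbf 1' .$$
Note that $\|\Sigma_k\|\le1$. The residual of type $j$ on the other types is $\varepsilon_j=(x_j+\sum_ix_i)/2$, and these residuals have Gram matrix $(I+\mathbf 1\mathbf 1')/4$. A market consisting of one sector of size $N$ therefore has $\Delta=(N+1)/4$.

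Now consider a list in which every entry is either a type of a given sector or orthogonal to that sector. Call the sector *full* if each of its types appears. Call a type a *singleton* if it appears exactly once. In a full sector, each singleton has the residual displayed above. Consequently,
$$\Delta(X)\ge\ell/4\quad\text{if some full sector has }\ell\text{ singletons}. \tag{4}$$

This explains the two logarithms. If each type is listed $t$ times on average, singletons are $t$ times as frequent as missing types. Among $B$ sectors, one can be full even though about $\log B$ of its types are expected to be missing. That sector has about $t\log B$ singletons. Both $t$ and $\log B$ can be close to $\frac12\log N$.

### 3.3 Determinantal Augmentation

For the upper bounds we add auxiliary assets to the market. For lists $X$ and $Y=(y_1,\dots,y_k)$, let
$$v(Y\mid X)=\det(y_a'Q_Xy_b)_{a,b\le k},$$
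with $v=1$ if $Y$ is empty. This is the product of the squared distances from each $y_a$ to the span of $X,y_1,\dots,y_{a-1}$. It does not depend on the order of either list, and
$$v(Y_1\cup Y_2\mid X)=v(Y_1\mid X)\,v(Y_2\mid X\cup Y_1). \tag{5}$$

Let $A=\int xx'\,d\nu$ and $A_X=Q_XAQ_X$, and fix a positive $\eta\ge\|A\|$. Given $X$, draw a list $Y$ from the law
$$P(|Y|=k,\ Y\in dy\mid X)=\frac{v(y\mid X)}{\eta^k\,k!\,Z(X)}\,\nu^k(dy),\qquad Z(X)=\det(I+A_X/\eta). \tag{6}$$

This law suppresses assets that are nearly redundant. As a result, a large eigenvalue of $G(X)$ is likely to survive in the enlarged market. The corresponding eigenvector of $G(X)$ lies in the span of $X$, so it is orthogonal to the residual of every added asset. Yet, given the enlarged market, the added assets contain an independently sampled subset of it. Such a subset is unlikely to miss a direction shared by many residuals. The eigenvalue therefore cannot be very large.

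## 4 Theoretical Properties

We begin with the assumptions. The second and third are alternative listing schemes.

**Assumption 1.** Every risk vector has norm at most one. The premia of the listed assets satisfy (1), and may depend arbitrarily on which assets are listed.

**Assumption 2.** The list $X$ consists of $N$ independent draws from a distribution $F$ on $\mathbb R^p$.

**Assumption 3.** The list $X$ is obtained from a fixed list of $N$ risk vectors by deleting each entry independently with probability $\delta$.

The variance bound in Assumption 1 is a choice of leverage for each asset. The dimension $p$, the distribution $F$ and the fixed list are unrestricted and may change with $N$. Under Assumption 2, define
$$\Gamma=E(x_1x_1'),\qquad \eta(F)=N\|\Gamma\| .$$
Then $\eta(F)$ is the largest expected sum of squared loadings on a factor with unit variance. It is at most $N$, and it is of order $N$ when there is a pervasive factor. Finally, let
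$$L(\eta)=\frac1{\log(1+1/\eta)} .$$
This function is increasing, and $\eta\le L(\eta)\le2\eta$ for $\eta\ge1$.

The augmentation of Section 3.3 yields the following inequality.

**Proposition 1.** *Let $X$ be a Poisson sample whose intensity $\nu$ is supported on the unit ball. Let $\eta>0$ satisfy $\eta\ge\|A\|$, and put $\tau=E\min\{\operatorname{rank}A_X,\ |\nu|/\eta\}$. Then, for all $u\ge2$,*
$$P\{\Delta(X)>64L(\eta)u\}\le4\tau\log(2+1/\eta)\,e^{-u}.$$

Our first theorem concerns independently drawn assets.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $N\ge2$.*

*(i) For every $\eta>0$,*
$$\sup_{F:\ \eta(F)\le\eta}E\Delta(X)\ \asymp\ 1+L(\min\{\eta,\log N\})\log N .$$
*In particular, $\sup_FE\Delta(X)\asymp\log^2N$. The suprema range over all dimensions $p$.*

*(ii) For every $F$ and every $u\ge2$,*
$$P\{\Delta(X)>1536u^2\}\le26N^4e^{-u}.$$

*(iii) For every $c<1/16$, there are distributions $F_N$ under which $P\{\Delta(X)\ge c\log^2N\}\to1$.*

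By (2) and part (ii), in any population, with probability at least $1-1/N$,
$$\frac1N\sum_{j=1}^N(\mu_j-\rho_jw_j'\mu)^2\le CS^2\,\frac{\log^2N}{N}\quad\text{for all }\mu\text{ satisfying (1)}.$$
Part (iii) shows that this rate cannot be improved.

**Remark 1.** (i) The worst-case order is constant when $\eta$ is a fixed negative power of $N$. It is $\eta\log N$ for $1\le\eta\le\log N$, and it stays at $\log^2N$ for all larger $\eta$. Without the spatial term, the corresponding error is $\|\Sigma\|$, whose expectation is at least $\eta(F)$. An omitted pervasive factor thus costs order $N$ in the classical APT, and at most order $\log^2N$ in its spatial version.

(ii) The lower bounds do not need unusual prices. A vector $m$ proportional to the sum of the singleton residuals witnesses (4). It is the risk vector of a long-only portfolio of listed assets, and all the resulting premia are nonnegative. The ordinary CAPM holds exactly with that portfolio as the market.

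We next drop the population model and ask how much randomness an arbitrary market needs.

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $N\ge2$ and $1/N\le\delta\le1/2$. Then*
$$\sup E\Delta(X)\ \asymp\ \frac{\log N\,\log(2\delta N)}{\delta\log(1/\delta)},$$
*where the supremum is over all initial lists of $N$ risk vectors.*

The order falls from $N$ at $\delta=1/N$ to $\log^2N$ at $\delta=1/2$. Let $D=\delta N$ be the expected number of delisted assets. Dividing by $N$ gives
$$\frac1N\sup E\Delta(X)\ \asymp\ \frac{\log(2D)}{D}\Big\{1+\frac{\log D}{\log(1/\delta)}\Big\}. \tag{7}$$
In the stated range of $\delta$, this tends to zero if and only if $D\to\infty$.

**Remark 2.** (i) The extremal markets contain duplicated assets, but the supremum in Theorem 2 is the same over nonsingular covariance matrices. Replacing $\Sigma$ by $(1-\gamma)\Sigma+\gamma I$ turns each hedging regression into a ridge regression. As $\gamma\downarrow0$, its coefficients converge to the minimum-norm least-squares coefficients. Hence $\Delta$ converges for each of the finitely many sublists.

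(ii) Theorem 1 also holds for risk vectors in a separable Hilbert space. Projection on the first $p$ coordinates tends to an isometry on the span of any finite list, so the upper bounds follow from Fatou's lemma. For kernels with separable feature space and diagonal at most one, the theorem therefore gives the sharp worst-case rate $\log^2N/N$ for the mean squared leave-one-out error of interpolation at i.i.d. points, uniformly over the unit ball.

**Remark 3.** The logarithms are the price of using exact tangency portfolios. Suppose that $w_j$ and $\rho_j$ are computed from $\widetilde\Sigma=\Sigma+I$ instead. The error becomes $(\widetilde\Sigma^{-1}\mu)_j/(\widetilde\Sigma^{-1})_{jj}$. Under Assumption 1, $(\widetilde\Sigma^{-1})_{jj}\ge1/2$ and $\|\widetilde\Sigma^{-1}\mu\|\le S/2$, so the sum of squared errors is at most $S^2$. This is the familiar stability of ridge regression; see Mourtada and Rosasco (2022).

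## 5 Conclusion

We have measured how far the SCAPM extends beyond complete markets. With known moments, bounded variances and a bounded Sharpe ratio, independent listing replaces exact pricing by a worst-case average squared error of order $\log^2N/N$. No factor structure is needed, and the order is sharp. Random delisting gives a similar guarantee in every market, at the rate (7). We have not determined the leading constant in front of $\log^2N$, which is at least $1/16$. The effect of estimating the tangency portfolios from a finite time series also remains open.

## References

Al-Najjar, N. I. (1998). Factor analysis and arbitrage pricing in large asset economies. *Journal of Economic Theory* 78.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Dereziński, M., M. K. Warmuth and D. Hsu (2019). Correcting the bias in least squares regression with volume-rescaled sampling. *AISTATS*.

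Gagliardini, P., E. Ossola and O. Scaillet (2016). Time-varying risk premium in large cross-sectional equity data sets. *Econometrica* 84.

Gao, Z., S. Tu and R. Tsay (2025). High-dimensional spatial arbitrage pricing theory with heterogeneous interactions. arXiv:2511.01271.

Guttman, L. (1953). Image theory for the structure of quantitative variates. *Psychometrika* 18.

Hansen, L. P. and R. Jagannathan (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy* 99.

Hsu, D., S. M. Kakade and T. Zhang (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability* 17.

Huberman, G. (1982). A simple approach to arbitrage pricing theory. *Journal of Economic Theory* 28.

Kaas, R. and J. M. Buhrman (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34.

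Kou, S., X. Peng and H. Zhong (2018). Asset pricing with spatial interaction. *Management Science* 64.

Liang, T. and B. Recht (2023). Interpolating classifiers make few mistakes. *Journal of Machine Learning Research* 24. arXiv:2101.11815.

Macchi, O. (1975). The coincidence approach to stochastic point processes. *Advances in Applied Probability* 7.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters* 127.

Mourtada, J. and L. Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Ross, S. A. (1976). The arbitrage theory of capital asset pricing. *Journal of Economic Theory* 13.

Stevens, G. V. G. (1998). On the inverse of the covariance matrix in portfolio analysis. *Journal of Finance* 53.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

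Vaškevičius, T. and N. Zhivotovskiy (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* 29. arXiv:2009.09304.

## Appendix: Proofs of the Theorems

We use two elementary facts.

**(F1)** If $\xi\ge0$ and $P(\xi>u)\le be^{-u}$ for all $u\ge2$, then $(E\xi^2)^{1/2}\le C\log(e+b)$.

**(F2)** For an integer $k\ge1$, a Poisson sample with intensity $kF$ has exactly $k$ entries with probability at least $1/(e\sqrt k)$. Hence the probability of any event under $k$ independent draws from $F$ is at most $e\sqrt k$ times its probability under the Poisson sample.

The next two lemmas are standard in substance. We prove them in the forms we need.

**Lemma 1.** *Let $M_1,\dots,M_n$ be independent, bounded, positive semidefinite $p\times p$ matrices. Let $H$ be nonrandom, with $0\preceq H\preceq-\sum_i\log Ee^{-M_i}$. Let $\xi$ be the positive part of the largest eigenvalue of $H-\sum_iM_i$. Then, for $u\ge2$,*
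$$P(\xi>u)\le2e^{-u}\sum_iE\operatorname{tr}M_i .$$

**Proof.** Corollary 3.3 of Tropp (2012) states that $E\operatorname{tr}e^{H+M}\le\operatorname{tr}\exp(H+\log Ee^M)$ for a fixed symmetric $H$ and a random symmetric $M$. Put $V=H-\sum_iM_i$. Applying the corollary to one summand at a time gives $E\operatorname{tr}e^V\le p$.

Let $\psi(x)=e^x-1-x\ge0$. Then
$$E\psi(\xi)\le E\operatorname{tr}\psi(V)\le-E\operatorname{tr}V\le\sum_iE\operatorname{tr}M_i .$$
The function $\psi$ is increasing on $[0,\infty)$, and $\psi(u)\ge e^u/2$ for $u\ge2$. Markov's inequality gives the result. $\Box$

**Lemma 2.** *Let $X$ consist of $k$ independent draws from a distribution on the unit ball with second moment matrix $\Gamma$. Then, for $u\ge2$,*
$$P\{k\|Q_X\Gamma Q_X\|>2u\}\le2ke^{-u}.$$

**Proof.** Take $M_i=x_ix_i'$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\log Ee^{-M_i}\preceq Ee^{-M_i}-I\preceq-\Gamma/2$. So Lemma 1 applies with $H=k\Gamma/2$. Since $Q_XM_i=0$, we have $\|Q_XHQ_X\|\le\xi$. $\Box$

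**Proof of Proposition 1.**

*Step 1: the normalizing constant.* Apply the Cauchy–Binet formula to $v(y\mid X)$, expand the squared minors, and integrate. This shows that $\frac1{k!}\int v(y\mid X)\,\nu^k(dy)$ is the sum of the principal $k\times k$ minors of $A_X$. Therefore
$$\sum_{k\ge0}\frac{q^k}{k!}\int v(y\mid X)\,\nu^k(dy)=\det(I+qA_X). \tag{A.1}$$
Taking $q=1/\eta$ shows that (6) is a probability law. Differentiating in $q$ gives $E(|Y|\mid X)=\operatorname{tr}\{A_X(\eta I+A_X)^{-1}\}$. Since $\operatorname{tr}A_X\le|\nu|$, it follows that
$$E|Y|\le\tau. \tag{A.2}$$

For any list $X$, we have $Q_{X_{-j}}=Q_X+gg'$, where $g$ is a unit vector or zero. Also $Z(X)=\det(I+A^{1/2}Q_XA^{1/2}/\eta)$. The formula for the determinant of a rank-one update gives
$$\frac{Z(X_{-j})}{Z(X)}\le1+\frac{g'Ag}{\eta}\le2. \tag{A.3}$$

Draw $Y$ from (6), and let $U$ be $X\cup Y$ in uniformly random order. For an entry $j$ of $U$, let $\varepsilon_j^+$ be its residual on the other entries of $U$, and put $d_j^+=\|\varepsilon_j^+\|^2\le1$.

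*Step 2: a large eigenvalue survives.* Condition on $X$, and suppose that $\Delta(X)>0$. Choose, measurably, a unit eigenvector $m$ of $G(X)$ for the eigenvalue $\Delta(X)$. It lies in the span of $X$, so $m=\sum_ic_ix_i$. For each entry $j$ of $X$,
$$m'\varepsilon_j=c_jd_j,\qquad m'\varepsilon_j^+=c_jd_j^+ . \tag{A.4}$$

Fix $j$ with $d_j>0$. Expanding $v(Y\cup(x_j)\mid X_{-j})$ by (5) in both orders gives
$$d_j\,v(Y\mid X)=d_j^+\,v(Y\mid X_{-j}).$$
Under (6), $v(Y\mid X)>0$ almost surely, and so $d_j^+>0$. By (A.1) and (A.3),
$$E\Big(\frac{d_j}{d_j^+}\,\Big|\,X\Big)=E\Big\{\frac{v(Y\mid X_{-j})}{v(Y\mid X)}\,\Big|\,X\Big\}\le\frac{Z(X_{-j})}{Z(X)}\le2 .$$

The weights $\pi_j=(m'\varepsilon_j)^2/\Delta(X)$ sum to one over the entries of $X$ with $d_j>0$. Put $R=\sum_j\pi_jd_j/d_j^+$. Then $E(R\mid X)\le2$, so $P(R\le4\mid X)\ge1/2$. By (A.4) and Jensen's inequality,
$$m'G(U)m\ge\Delta(X)\sum_j\pi_j(d_j^+/d_j)^2\ge\Delta(X)/R^2 .$$
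We conclude that
$$P\{m'G(U)m\ge\Delta(X)/16\mid X\}\ge1/2. \tag{A.5}$$

*Step 3: the added assets contain an independent sample.* Let $\mathcal J$ be the set of positions in $U$ occupied by $Y$. For $z=(z_1,\dots,z_n)$ and $J\subset\{1,\dots,n\}$, define
$$\omega_z(J)=\frac{v(z_J\mid z_{J^c})}{\eta^{|J|}Z(z_{J^c})}.$$
Multiplying the Poisson law by (6) and accounting for the random order, we obtain
$$P(|U|=n,\ \mathcal J=J,\ U\in dz)=\binom n{|J|}^{-1}\frac{e^{-|\nu|}\,\omega_z(J)}{(n-|J|)!\,|J|!}\,\nu^n(dz)=\frac{e^{-|\nu|}}{n!}\,\omega_z(J)\,\nu^n(dz).$$
Given $U=z$, the law of $\mathcal J$ is therefore proportional to $\omega_z$.

For $j\notin J$, identity (5) gives
$$v(z_{J\cup\{j\}}\mid z_{J^c\setminus\{j\}})=v(z_j\mid z_{J^c\setminus\{j\}})\,v(z_J\mid z_{J^c})\ge d_j^+\,v(z_J\mid z_{J^c}).$$
Put $b=1/(2\eta)$. Together with (A.3), this shows that
$$\omega_z(J\cup\{j\})\ge bd_j^+\,\omega_z(J).$$
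Summing over the coordinates after $j$ yields
$$q_j:=P\big(j\in\mathcal J\mid U,\ \mathcal J\cap\{1,\dots,j-1\}\big)\ \ge\ p_j:=\frac{bd_j^+}{1+bd_j^+}.$$

Set $\zeta_j=0$ if $j\notin\mathcal J$. If $j\in\mathcal J$, set $\zeta_j=1$ with probability $p_j/q_j$, using fresh randomness, and $\zeta_j=0$ otherwise. Given $U$ and everything revealed before position $j$, the probability that $\zeta_j=1$ is $p_j$. Thus, given $U$, the $\zeta_j$ are independent Bernoulli$(p_j)$ variables. By (A.2), $E\sum_jp_j\le\tau$.

*Step 4: conclusion.* Let $\kappa=\log(1+\sqrt{1+b})\le\log(2+1/\eta)$. For entries with $d_j^+>0$, put $g_j=\varepsilon_j^+/\|\varepsilon_j^+\|$ and $M_j=\kappa\zeta_jg_jg_j'$. Then
$$-\log E(e^{-M_j}\mid U)=\phi(d_j^+)\,g_jg_j',\qquad \phi(d)=\log\frac{1+bd}{1+bde^{-\kappa}} .$$
The derivative $\phi'(d)=b(1-e^{-\kappa})/\{(1+bd)(1+bde^{-\kappa})\}$ is decreasing, so $\phi$ is concave. Moreover, $\phi(0)=0$ and
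$$\phi(1)=\tfrac12\log(1+b)\ge\tfrac14\log(1+2b)=\frac1{4L(\eta)} .$$
Hence $\phi(d)\ge d/\{4L(\eta)\}$ on $[0,1]$. Lemma 1 therefore applies conditionally on $U$, with $H=G(U)/\{4L(\eta)\}$. Averaging over $U$ gives
$$P(\xi>u)\le2\kappa\tau e^{-u}.$$

If $\zeta_j=1$, then entry $j$ belongs to $Y$, so $g_j$ is orthogonal to every entry of $X$. Thus $M_jm=0$ for all $j$, and $m'G(U)m\le4L(\eta)\xi$. Combining this with (A.5), we obtain
$$\tfrac12P\{\Delta(X)>64L(\eta)u\}\le P(\xi>u)\le2\kappa\tau e^{-u}.\qquad\Box$$

**Proof of Theorem 1.**

*Upper bounds.* Consider $k$ independent draws, $1\le k\le N$, from any distribution on the unit ball whose second moment matrix satisfies $N\|\Gamma\|\le\eta$. Suppose that $\eta\ge1/N$. In Proposition 1 we then have $\tau\le N^2$ and $\log(2+1/\eta)\le N$. By (F2),
$$P\{\Delta>64L(\eta)u\}\le11N^4e^{-u},\qquad u\ge2. \tag{A.6}$$
With $k=N$, (F1) gives $E\Delta(X)\le CL(\eta)\log N$. For $\eta<1/N$, we use this bound at $\eta=1/N$, where it is a constant. This proves the upper bound in (i) for $\eta\le\log N$.

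Now let $F$ be arbitrary. Split $X$ into lists $X_1$ and $X_2$, each with at least $N/3$ entries. By Lemma 2, $N\|Q_{X_2}\Gamma Q_{X_2}\|\le6u$ except with probability at most $2Ne^{-u}$. Given $X_2$, the entries of $Q_{X_2}X_1$ are independent draws from a distribution on the unit ball with second moment matrix $Q_{X_2}\Gamma Q_{X_2}$. Apply (A.6) conditionally, with $\eta=6u$ and $L(6u)\le12u$. We obtain
$$P\{\Delta(Q_{X_2}X_1)>768u^2\}\le13N^4e^{-u}.$$
The same holds with the two lists exchanged, so (3) proves (ii). Applying (F1) to $\{\Delta(X)/1536\}^{1/2}$ gives $E\Delta(X)\le C\log^2N$. This is the upper bound in (i) for $\eta>\log N$.

*Lower bounds.* Fix $\beta\in(0,1/2)$, and let $t=\min\{\eta,\frac12\log N\}$. Define
$$h(t)=-\log(1-e^{-t}),\qquad \pi(t)=\frac t{e^t-1},\qquad g(t)=\frac{\pi(t)}{h(t)} .$$
We claim that there is an $F$ with $\eta(F)\le\eta$ such that
$$4\Delta(X)\ge\beta g(t)\log N-2 \tag{A.7}$$
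with probability tending to one as $N\to\infty$, uniformly in $\eta$. We may assume that the right side is positive.

Put
$$k=\lfloor\beta\log N/h(t)\rfloor\ge1,\qquad B=\lfloor N/(kt)\rfloor .$$
Since $h(t)\ge e^{-t}\ge N^{-1/2}$, we have $B\ge\lfloor\sqrt N/\log^2N\rfloor$. Take $B$ mutually orthogonal sectors of size $k$, and let $F$ give mass $t/N$ to each type. Spread any remaining mass over orthonormal vectors orthogonal to all the sectors, with mass at most $t/N$ on each. Since $\|\Sigma_k\|\le1$, we have $\eta(F)\le t\le\eta$.

In a Poisson sample with intensity $NF$, the type counts are independent Poisson$(t)$ variables. A sector is full with probability $e^{-kh(t)}\ge N^{-\beta}$. Given that it is full, its number of singletons is binomial with parameters $k$ and $\pi(t)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Also,
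$$\lfloor k\pi(t)\rfloor\ge\beta g(t)\log N-2 .$$
The sectors are independent. By (4) and (F2), the probability that (A.7) fails for $N$ independent draws is at most $e\sqrt N\exp(-BN^{-\beta}/2)$. This tends to zero uniformly in $\eta$, which proves the claim.

As $t\to\infty$, $g(t)/t\to1$. Taking $t=\frac12\log N$ and $\beta$ close to $1/2$ in (A.7) proves (iii).

As $t\to0$, $g(t)\log(1/t)\to1$. By continuity, $g(t)\asymp L(t)$ on $(0,\infty)$. Since $L(y/2)\ge L(y)/2$, inequality (A.7) with $\beta=1/4$ gives
$$\sup_{F:\ \eta(F)\le\eta}E\Delta(X)\ge C^{-1}L(\min\{\eta,\log N\})\log N-1$$
for all $N$ above a universal constant. The supremum is also at least $1/2$ for every $N$ and $\eta$. To see this, take $F$ uniform on sufficiently many orthonormal vectors. These two bounds imply the lower bound in (i). $\Box$

**Proof of Theorem 2.**

*Upper bound.* Let $x_1,\dots,x_N$ be the initial list, and put $t=\log(1/\delta)$. Form a list $X^*$ by taking an independent Poisson$(t)$ number of copies of each asset. In random order, this is a Poisson sample whose intensity places mass $t$ on each $x_j$. Each asset is absent independently with probability $\delta$. We may therefore take $X$ to consist of one copy of each asset present in $X^*$.

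An asset with several copies has zero residual in $X^*$. An asset with one copy has the same residual in $X^*$ as in $X$. Given which assets are present, each has exactly one copy with probability $\pi(t)=t/(e^t-1)\ge t\delta$. The conditional mean of $G(X^*)$ is thus $\pi(t)G(X)$, and Jensen's inequality gives
$$\delta\log(1/\delta)\,E\Delta(X)\le E\Delta(X^*). \tag{A.8}$$

Write $X^*=X_1\cup X_2$, where $X_1$ and $X_2$ are independent Poisson samples with half the intensity. Each has mean size $n=tN/2$. Put
$$\Gamma=\frac1N\sum_jx_jx_j',\qquad \eta^*=\max\{1,\ n\|Q_{X_2}\Gamma Q_{X_2}\|\}.$$
By Lemma 2 and (F1),
$$E\big(\|Q_{X_2}\Gamma Q_{X_2}\|^2\ \big|\ |X_2|=k\big)\le\frac{C\log^2(k+2)}{(k+1)(k+2)} .$$
This also holds for $k=0$, since $\|\Gamma\|\le1$. If $K$ is Poisson$(n)$, shifting the summation index gives
$$n^2E\frac{\log^2(K+2)}{(K+1)(K+2)}\le E\log^2(e+K)\le\log^2(e+n).$$
The last step uses the concavity of $\log^2(e+y)$ on $[0,\infty)$. Since $n\le N\log N$, we obtain $E(\eta^*)^2\le C\log^2N$.

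Let $N_0$ be the number of assets absent from $X^*$, so that $EN_0=\delta N$. Given $X_2$, apply Proposition 1 to the Poisson sample $Q_{X_2}X_1$, with $\eta=\eta^*$. The matrix denoted $A_X$ in that proposition is here $nQ_{X^*}\Gamma Q_{X^*}$, which has rank at most $N_0$. By (F1),
$$E\{\Delta(Q_{X_2}X_1)\mid X_2\}\le C\eta^*\log\{e+E(N_0\mid X_2)\}.$$
The Cauchy–Schwarz inequality and the same concavity give
$$E\Delta(Q_{X_2}X_1)\le C\log N\,\log(e+\delta N).$$
Since $\delta N\ge1$, the upper bound follows from (3) and (A.8).

*Lower bound.* Let $D=\delta N$, and let $D_0$ be a large universal constant.

If $D\le D_0$, take a single sector of size $N$. No asset is deleted with probability $(1-\delta)^N\ge e^{-2D_0}$, so $E\Delta(X)\ge e^{-2D_0}N/4$. This suffices, because the right side of (7) is bounded for $1\le D\le D_0$.

If $D>D_0$, put
$$y=\frac{\log D}{\log(1/\delta)},\qquad s=1+\lfloor y/2\rfloor,\qquad a=\frac{\log D}8,\qquad k=\lfloor a\delta^{-s}\rfloor .$$
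Then
$$\delta^{-(s-1)}\le\sqrt D,\qquad \frac{\log N}{3\log(1/\delta)}=\frac{1+y}3\le s\le1+\log D .$$
Let the initial list contain $s$ copies of every type in each of $B=\lfloor N/(sk)\rfloor$ mutually orthogonal sectors of size $k$. Fill any remaining positions with unit vectors orthogonal to these sectors. If $D_0$ is large enough, then
$$k\ge\tfrac12a\delta^{-s},\qquad B\ge\lfloor\sqrt D/(sa)\rfloor\ge D^{1/4}.$$

After deletion, each sector is full with probability $(1-\delta^s)^k\ge e^{-2a}=D^{-1/4}$, independently of the others. Hence some sector is full with probability at least $1-e^{-1}>1/2$. Condition on which sectors are full, and consider the first full one. Its expected number of singletons is
$$\frac{ks(1-\delta)\delta^{s-1}}{1-\delta^s}\ge\frac{as}{4\delta}.$$
By (4),
$$E\Delta(X)\ge\frac{as}{32\delta}\ge\frac{\log N\,\log D}{768\,\delta\log(1/\delta)} .$$
Since $\log D\asymp\log(2D)$ for $D>D_0$, this is the required bound. $\Box$
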